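# Social Learning from One Belief per Link: Failure of Best-Guess Sharing and a Reciprocal Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social learning when each agent may tell a neighbor its belief in only one hypothesis per round, and the listener completes the message from its own belief. We ask whether the network finds the truth when every agent reports the hypothesis it currently considers most likely. The answer is no. We give an identifiable model with three agents, three hypotheses, independent binary signals and uniform weights in which, with positive probability from uniform priors, the truth is never reported and two agents reject it exponentially fast. We then show that a cancellation identity from distributed marginal estimation removes this failure once both ends of a link report on the same hypothesis. With a belief-driven choice of that hypothesis, the agents learn almost surely at exactly the exponential rate of full belief sharing. Under a separation condition, their cumulative error is logarithmic in the number of hypotheses, whereas any schedule fixed in advance incurs linear error.

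## I. Introduction

In social learning, networked agents identify an unknown state by alternating private Bayesian updates with the pooling of their neighbors' beliefs. A full belief has one entry per hypothesis, so it is costly to transmit. It is natural for an agent to send only its current best guess, together with its confidence in that guess.

However, the content of each message then depends on the beliefs that the messages shape. We determine what this feedback does to learning, and how to make it harmless.

*Literature review*: Non-Bayesian social learning was introduced in [1]. With full beliefs and geometric pooling, wrong hypotheses are rejected exponentially fast, at a rate given by a network average of Kullback–Leibler (KL) divergences [2], [3]. Recent analyses such as [4], [5] also exchange full beliefs.

Sharing the belief in one fixed hypothesis was studied in [6]. The *memory-aware* rule of [7] completes such a message with the listener's own conditional belief. The closest result to ours is [8], where the whole network discusses one randomly drawn topic per round. There, the agents learn if every wrong hypothesis is discussed with positive probability, and they never reject the truth completely. Beliefs may, however, stall below one when the truth is the only topic.

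In [6]–[8] the topic does not depend on the beliefs. The question of what happens when each agent shares its most likely hypothesis is not ours: to the best of our recollection, it is raised in the closing chapter of [9]. We know of no proof or counterexample. Other approaches save communication by changing the update itself, through tracked copies of neighbor beliefs [10], minimum rules [11], or samples drawn from beliefs [12].

Our tool comes from a different setting. Paritosh, Atanasov and Martínez [13] consider agents that estimate fixed, overlapping sets of variables. Each agent multiplies its own conditional by a neighbor's marginal and pools these products geometrically. Their key observation is that the two residual terms on a link cancel in a sum of KL divergences. The memory-aware rule is the same operation, applied to the binary variable "is the state equal to the topic?". The cancellation is pathwise, so it holds even when the shared variable is chosen from the beliefs, provided both ends use the same one.

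*Statement of contributions*:

(i) We prove that best-guess sharing can fail permanently (Theorem 5). The example has three hypotheses, which is the minimum, since with two hypotheses one entry determines the belief.

(ii) We prove that if both ends of each link use the same topic, then no rule for choosing topics can make an agent reject the truth (Theorem 8).

(iii) We give a belief-driven rule that uses one belief value per link direction and attains the full-sharing exponent on every connected graph (Theorem 9).

(iv) For $H$ hypotheses and a separation condition, we bound the cumulative error of this rule by $O(\log H)$. Topic schedules fixed in advance, including those of [8], incur $\Omega(H)$ (Theorem 10 and Proposition 11).

Section II poses the problems and Section III collects preliminaries. Sections IV and V treat best-guess and reciprocal sharing. The longer proofs are in the appendices.

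## II. Problem Formulation: Learning from partial beliefs

Agents $1,\dots,n$, with $n\ge2$, seek a state $\theta^\star$ in a finite set $\Theta$ of size $H\ge2$. We call $\theta\neq\theta^\star$ a *wrong* hypothesis. Agent $i$ knows its likelihoods $q_i(\cdot|\theta)$ and starts from a prior $v_{i,0}$.

**Assumption 1 (Independence).** The signals $z_{i,t}\sim q_i(\cdot|\theta^\star)$ are independent across agents and time.

**Assumption 2 (Graph adjacency).** The weight matrix $A$ is symmetric and stochastic, with positive diagonal. Its positive off-diagonal entries define a connected graph with link set $\mathcal E$. Its smallest positive entry is denoted $\alpha$.

**Assumption 3 (Positivity and identifiability).** Priors and likelihoods are positive, and $D_i(\theta)=\mathrm{KL}[q_i(\cdot|\theta^\star),q_i(\cdot|\theta)]$ is finite. Moreover,
$$D^\star:=\min_{\theta\ne\theta^\star}\frac1n\sum_{i}D_i(\theta)>0 .$$

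In round $t$, agent $i$ first computes
$$p_{i,t}(\theta)\propto q_i(z_{i,t}|\theta)\,v_{i,t-1}(\theta). \tag{1}$$
Each neighbor $j$ then sends it the number $p_{j,t}(\tau)$ for one *topic* $\tau=\tau_{ji,t}\in\Theta$. Agent $i$ forms the conditional-marginal product
$$\tilde p_{ji,t}(\tau)=p_{j,t}(\tau),\qquad \tilde p_{ji,t}(\theta)=p_{i,t}(\theta)\,\frac{1-p_{j,t}(\tau)}{1-p_{i,t}(\tau)}\quad(\theta\neq\tau). \tag{2}$$
With $\tilde p_{ii,t}=p_{i,t}$ and normalization factor $Z_{i,t}$, its mixed belief is
$$v_{i,t}=\frac1{Z_{i,t}}\prod_j\tilde p_{ji,t}^{\,A_{ij}}. \tag{3}$$

Topics may depend on past and current signals and on auxiliary randomness, but not on future signals. We write $\mathcal Z_t$ for the history up to the end of round $t$.

Full sharing corresponds to $\tilde p_{ji,t}=p_{j,t}$. It gives $t^{-1}\log(1-v_{i,t}(\theta^\star))\to-D^\star$ almost surely [2].

**Problem 1 (Best-guess sharing).** Suppose that agent $j$ *names* a maximizer of $p_{j,t}$ and uses it as the topic for all its listeners. Ties are broken using its own information and private randomness. Does every agent, almost surely, name $\theta^\star$ in all sufficiently late rounds?

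This asks only for correct decisions, which is weaker than $v_{i,t}(\theta^\star)\to1$.

**Problem 2 (Belief-driven sharing).** Can topics be chosen locally from the current beliefs so that (1)–(3) learns at the rate $D^\star$?

## III. Log-odds and stochastic sequences

Define the log-ratios, log-odds and log-likelihood ratios
$$\ell_{i,t}(\theta)=\log\frac{v_{i,t}(\theta)}{v_{i,t}(\theta^\star)},\quad o_{i,t}(\theta)=\log\frac{p_{i,t}(\theta)}{1-p_{i,t}(\theta)},\quad X_{i,t}(\theta)=\log\frac{q_i(z_{i,t}|\theta)}{q_i(z_{i,t}|\theta^\star)}.$$
The variables $X_{i,t}(\theta)$ are integrable by Assumption 3.

**Lemma 1.** If no topic in round $t$ equals $\theta^\star$, then
$$\ell_{i,t}(\theta)=\ell_{i,t-1}(\theta)+X_{i,t}(\theta)+\sum_{j\ne i:\ \tau_{ji,t}=\theta}A_{ij}\big(o_{j,t}(\theta)-o_{i,t}(\theta)\big). \tag{4}$$

*Proof.* Up to a constant factor, (2) multiplies the entry $p_{i,t}(\tau)$ by $\exp(o_{j,t}(\tau)-o_{i,t}(\tau))$ and leaves the other entries unchanged. Substitute this into (3). ∎

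We use two classical inequalities. Pinsker's inequality states that $\mathrm{KL}[p,g]\ge2\|p-g\|_{TV}^2$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 2.** Let $\zeta_t$ be adapted, with $|\zeta_t|\le c$ and $\mathbb E[\zeta_t|\mathcal Z_{t-1}]\ge8$, and let $R>0$. With probability at least $1-e^{-8R/c^2}$, we have $\sum_{s\le t}\zeta_s\ge4t-R$ for all $t$.

*Proof.* Put $\lambda=8/c^2$. Hoeffding's lemma gives $\mathbb E[e^{-\lambda(\zeta_t-4)}|\mathcal Z_{t-1}]\le e^{-4\lambda+\lambda^2c^2/2}=1$. Apply Ville's inequality to the product of these factors. ∎

## IV. Best-Guess Sharing

Suppose that neighbors $i,j$ name wrong hypotheses $\tau_i,\tau_j$. The two terms that their link contributes to (4) add up to
$$A_{ij}\big[(o_i(\tau_i)-o_i(\tau_j))+(o_j(\tau_j)-o_j(\tau_i))\big]\ \ge 0 .$$
With a common topic this residual vanishes, as in [13]. With different best guesses it favors the hypotheses under discussion over the truth. We build a network in which this effect recurs forever. The proofs for this section are in Appendix A.

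### A. A three-agent network

Let $\Theta=\{\theta^\star,a,b\}$, $n=3$, and $A_{ij}=1/3$ for all $i,j$. Fix a sufficiently large constant $L$, and put $\pi=L^{-1/2}$ and $\epsilon=1/(1+e^{12L})$. Signals are binary, with the following probabilities of $z=1$.

| | $\theta^\star$ | $a$ | $b$ |
|---|---|---|---|
| Agent 1 | $1-\epsilon$ | $1-\epsilon$ | $\epsilon$ |
| Agents 2 and 3 | $\pi$ | $\pi e^{-L}$ | $\pi$ |

Agent 1 can rule out $b$, and agents 2 and 3 can rule out $a$. Assumptions 1–3 hold. The only nonzero log-likelihood ratios are $X_1:=X_1(b)$ and $X_k:=X_k(a)$ for $k\in\{2,3\}$:

- $X_1=-12L$ with probability $1-\epsilon$, and $X_1=12L$ otherwise.
- $X_k=-L$ with probability $\pi$, and $X_k=\kappa:=\log\frac{1-\pi e^{-L}}{1-\pi}$ otherwise.

For large $L$, we have $\pi/2\le\kappa\le2\pi$ and $D:=-\mathbb EX_k\ge\sqrt L-1$.

Informally, the failure arises as follows. Most of the time all three agents name $a$. When agent 3 sees strong evidence against $a$, it names $b$, which raises $\ell_2(b)$ by about $L/3$. Agent 1 keeps naming $a$ and lifts $a$ back above $b$ at both listeners. Agent 2 then holds both wrong hypotheses about $L/3$ higher than before, relative to the truth. The same happens with agents 2 and 3 exchanged.

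### B. Analysis of the mixing step

Arbitrarily long runs of atypical signals occur almost surely, so the proof must control them too. Our **analysis strategy** is to isolate a region where the truth is never named, and to find a potential with positive drift on the whole region.

For a state between two rounds and $k\in\{2,3\}$, write
$$x=\ell_1(a),\quad y=\ell_1(b),\quad u_k=\ell_k(b),\quad d_k=\ell_k(b)-\ell_k(a),$$
$$w_k=x+d_k,\qquad w=\max\{w_2,w_3,0\}.$$
Primes denote values after one more round.

**Definition 1.** A state is *regular* if, for $k=2,3$,

- (R1) $x>0$, $\ell_k(a)\ge2L$ and $\ell_k(b)\ge2L$;
- (R2) $w_k\ge w-2$, $\ y\le w+2$ and $w\le y^++36L$.

**Proposition 3.** From a regular state, whatever the signals, no agent names $\theta^\star$. The next state satisfies (R2), and
$$x'\ge x/3-e^{-\min\{u_2,u_3\}}.$$

Thus agent 1 keeps $a$ above the truth as long as $u_2$ and $u_3$ grow quickly enough. To prove that they do, define
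$$\Psi_k=u_k-x-U(w),\qquad U(w)=30\log^+(2w/\kappa)+40\,(w-3L)^+ .$$

**Proposition 4.** From a regular state, $\Psi_k'-\Psi_k\ge\zeta_k$ for a random variable $\zeta_k$ with $|\zeta_k|\le600L$ and conditional mean at least $8$.

### C. Failure of learning

**Theorem 5.** In the network above, let $F$ be the event that all of the following hold:

1. No agent ever names $\theta^\star$.
2. $v_{1,t}(\theta^\star)<v_{1,t}(a)$ for all $t\ge1$.
3. $\limsup_t t^{-1}\log v_{k,t}(\theta^\star)\le-4$ for $k=2,3$.

With uniform priors, $\mathbb P(F)>0$. For every $\delta>0$, there is a nonempty open set of priors for which $\mathbb P(F)\ge1-\delta$. Both claims hold for every tie-breaking rule.

The answer to Problem 1 is therefore negative.

## V. Reciprocal Sharing

We call the topics *reciprocal* if $\tau_{ij,t}=\tau_{ji,t}$ on every link. Assumptions 1–3 hold throughout this section. The proofs of Proposition 6 through Theorem 10 are in Appendix B.

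### A. The call-and-reply algorithm

> **Algorithm 1: One round of call and reply**
>
> 1. Each agent computes (1) and selects a maximizer of $p_{i,t}$, its *leader*.
> 2. Independently on each link, a fair coin designates one end as the caller.
> 3. Independently on each link, the caller picks its leader with probability $1/2$. Otherwise it draws the topic from its belief conditioned on the other hypotheses.
> 4. The caller sends the topic and its belief in it. The other end replies with its own belief in that topic.
> 5. Each agent applies (2) and (3).

Each link carries one belief value in each direction, as in Problem 1. Step 3 adapts the top-two sampling used in best-arm identification [14]. The leader is at least as likely as $\theta^\star$. Hence, given the current beliefs, every wrong $\theta$ satisfies
$$\mathbb P(\tau_{ij,t}=\theta)\ge\frac14\left[\frac{p_{i,t}(\theta)}{1-p_{i,t}(\theta^\star)}+\frac{p_{j,t}(\theta)}{1-p_{j,t}(\theta^\star)}\right]. \tag{5}$$

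### B. Analysis of the mixing step

Define
$$V_t=-\sum_i\log v_{i,t}(\theta^\star),\qquad \Delta_t=-\sum_i\log Z_{i,t}.$$
Identity (6) below is the cancellation of [13], applied to shared variables that change with the beliefs.

**Proposition 6.** For reciprocal topics and every $\theta\in\Theta$,
$$\prod_iv_{i,t}(\theta)=e^{\Delta_t}\prod_ip_{i,t}(\theta). \tag{6}$$
Moreover,
$$\Delta_t\ge2\alpha^2\sum_{\{i,j\}\in\mathcal E}\Big(\sqrt{p_{i,t}(\tau_{ij,t})}-\sqrt{p_{j,t}(\tau_{ij,t})}\Big)^2, \tag{7}$$
$$\Delta_t\ge2\alpha\sum_i\|v_{i,t}-p_{i,t}\|_{TV}^2. \tag{8}$$

Let $I_{i,t}=\mathrm{KL}\big[q_i(\cdot|\theta^\star),\sum_\theta v_{i,t}(\theta)q_i(\cdot|\theta)\big]$ be the prediction error of agent $i$.

**Proposition 7.** For reciprocal topics, $e^{V_t}$ is a supermartingale, and
$$\mathbb E\sum_{t\ge1}\Big(\Delta_t+\sum_iI_{i,t-1}\Big)\le V_0. \tag{9}$$

### C. Almost sure convergence

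The first result covers every reciprocal choice of topics, including an adversarial one.

**Theorem 8.** For reciprocal topics and any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$v_{i,t}(\theta^\star)\ge\delta e^{-V_0}\quad\text{for all } i \text{ and } t.$$
If the graph is complete and Algorithm 1 is run with callers who always pick their leader, then almost surely every leader equals $\theta^\star$ in all sufficiently late rounds.

In particular, replies alone restore correct decisions in the network of Theorem 5. With the randomization in Step 3, we solve Problem 2.

**Theorem 9.** Under Algorithm 1, almost surely, for every agent $i$,
$$\lim_{t\to\infty}\frac1t\log\big(1-v_{i,t}(\theta^\star)\big)=-D^\star .$$

### D. Large hypothesis sets

The benefit of belief-driven topics appears when each agent can dismiss most hypotheses on its own.

**Assumption 4 (Separation).** There are $\gamma>0$, an integer $h\ge0$, signal sets $B_i$ and sets $\Theta_i$ of wrong hypotheses such that
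$$q_i(B_i|\theta)\le q_i(B_i|\theta^\star)-\gamma\,\mathbf 1\{\theta\in\Theta_i\}\quad\text{for all } i,\theta.$$
Each $\Theta_i$ omits at most $h$ wrong hypotheses, and every wrong hypothesis lies in some $\Theta_i$.

**Theorem 10.** Under Assumption 4 and uniform priors, Algorithm 1 satisfies, for every agent $i$,
$$\sum_{t\ge1}\mathbb E\big(1-v_{i,t}(\theta^\star)\big)^2\le3n^2\Big(\frac1{2\gamma^2}+\frac{4h+2}{\alpha^2}\Big)\log H .$$

**Proposition 11.** Let $n=2$, $H\ge3$, and let the priors be uniform. Suppose the topics are drawn independently of the signals, from a law fixed before the model is chosen. Then some model satisfying Assumption 4 with $h=1$ and $\gamma=1/3$ has
$$\sum_{t\ge1}\mathbb E\big(1-v_{1,t}(\theta^\star)\big)^2\ge\lfloor H/4\rfloor/8 .$$

*Proof.* Choose distinct $\theta^\star,a,b$ uniformly at random. Agent 1 observes Bernoulli$(2/3)$ signals under $\theta^\star$ and $a$, and Bernoulli$(1/3)$ signals otherwise. Agent 2 is defined likewise with $b$ in place of $a$.

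Until agent 1 receives the topic $\theta^\star$ or $a$, its beliefs in these two hypotheses are equal, so $v_{1,t}(\theta^\star)\le1/2$. By a union bound, it receives neither topic in the first $\lfloor H/4\rfloor$ rounds with probability at least $1/2$. The claim thus holds on average over the triple, and hence for some triple. ∎

## VI. Conclusion

Sharing only the most likely hypothesis can make an identifiable network reject the truth at an exponential rate. Reciprocal topics exclude this outcome, and a belief-driven choice of them recovers the full-sharing exponent with one number per link direction.

Three limitations remain. The failure probability that we establish from uniform priors is positive but very small. Our example uses agents that cannot identify the state alone, and we do not know whether failure is possible when all of them can. Finally, the positive results require symmetric weights.

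## Appendix A. Analysis of best-guess sharing

Put $\sigma(s)=\log(1+e^s)$ and $\eta=e^{-L}$. Note that $0\le\sigma(s)-s^+\le\log2$ and $\sigma(s)\le e^s$. The symbol $\pm c$ denotes a term of absolute value at most $c$. The values after the Bayesian step are
$$\tilde y=y+X_1,\qquad \tilde d_k=d_k-X_k,\qquad \tilde w_k=w_k-X_k .$$

**Proof of Proposition 3.** After the Bayesian step, agent 1 still ranks $a$ above $\theta^\star$. At agents 2 and 3, both log-ratios are at least $L$. So nobody names $\theta^\star$, and (4) applies. The log-odds are
$$o_1(a)=x-\sigma(\tilde y),\qquad o_1(b)=\tilde y-\sigma(x),$$
$$o_k(a)=-\tilde d_k-\sigma(-u_k)\in[-\tilde d_k-\eta,-\tilde d_k],\qquad o_k(b)\in[\tilde d_k-\eta,\tilde d_k].$$

Let $S_a,S_b\subseteq\{2,3\}$ be the agents that name $a$ and $b$, respectively. Then $\tilde d_k\le0$ on $S_a$ and $\tilde d_k\ge0$ on $S_b$.

For $k\in S_a$ we have $o_k(a)-o_1(a)\ge-e^{-u_k}-x$. Since $|S_a|\le2$ and $x>0$, the stated bound on $x'$ follows from (4). Equation (4) also gives
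$$x'=x+\frac13\sum_{k\in S_a}\big(\sigma(\tilde y)-\tilde w_k\big)\pm\eta,\qquad y'=\tilde y+\frac13\sum_{k\in S_b}(\tilde w_k-\tilde y)\pm1. \tag{10}$$

Set $r=\sigma(\tilde y)$ if agent 1 names $a$, and $r=\tilde y-\sigma(x)+x$ if it names $b$. In the second case $\tilde y\ge x>0$. Hence $|r-\tilde y^+|\le\log2$ in both cases.

Let $\{j,k\}=\{2,3\}$. Whatever its topic, the message of agent 1 changes $\tilde d_k$ by $(r-\tilde w_k\pm\eta)/3$. Likewise, the message of agent $j$ changes it by $(\tilde w_j-\tilde w_k\pm\eta)/3$. So $x+d_k'=(r+\tilde w_2+\tilde w_3)/3\pm\eta$. Adding $x'-x$ from (10),
$$w_k'=\frac13\Big(r+|S_a|\,\sigma(\tilde y)+\sum_{i\in S_b}\tilde w_i\Big)\pm2\eta. \tag{11}$$

Define
$$W=\Big(1-\frac{|S_b|}3\Big)\tilde y^++\frac13\sum_{i\in S_b}\tilde w_i .$$
Since $\tilde w_i\ge x>0$ on $S_b$, we have $W\ge0$. By (10) and (11),
$$w_k'=W\pm1,\qquad w'=W\pm1,\qquad y'\le W+1. \tag{12}$$
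These give the first two conditions of (R2).

For the third, suppose first that $\tilde y\ge0$. Then $y'=W\pm1$, so $w'\le y'+2$. If instead $\tilde y<0$, then $y<12L$, so $w\le48L$. It follows that $w'\le\frac23\cdot49L+1\le36L$. ∎

**Proof of Proposition 4.** Let $\{j,k\}=\{2,3\}$. All probabilities are conditional on the history before the round.

*Step 1: bounds valid in every round.* By (R2), $|d_j-d_k|\le2$. So the message of $j$ lowers $u_k$ by at most $(L+3)/3$.

If agent 1 names $b$, then $\tilde y=\tilde y^+\ge y^+-12L\ge w-48L$. Hence
$$o_1(b)-o_k(b)\ge\tilde y-\tilde w_k-1\ge-49L-1 .$$
Also, (R2) gives $\sigma(\tilde y)-\tilde w_i\le12L+6$ for $i=2,3$, so $x'-x\le8L+5$ by (10). Altogether,
$$(u_k'-x')-(u_k-x)\ge-30L. \tag{13}$$

Next, $W$ is a convex combination of $\tilde y^+\le(w+2+X_1)^+$ and of numbers $\tilde w_i\le w+L$, with weight at least $1/3$ on $\tilde y^+$. So (12) yields
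$$w'\le w+13L\ \text{ always},\qquad w'\le w-\tfrac13\min\{w,12L\}+L\ \text{ if } X_1=-12L. \tag{14}$$

*Step 2: the case $X_1=12L$.* By (13) and (14), for large $L$,
$$\Psi_k'-\Psi_k\ge-30L-520L-30\log(1+26L/\kappa)\ge-600L .$$
Set $\zeta_k=-600L$.

*Step 3: the case $X_1=-12L$ and $w>6L$.* By (14), $w'\le w-L$, so $U$ decreases by at least $40L$. In view of (13), we may set $\zeta_k=10L$.

*Step 4: the case $X_1=-12L$ and $w\le6L$.* Here $\tilde y\le-L$. So agent 1 names $a$, and $r=\sigma(\tilde y)\le\eta$. Using $|d_j-d_k|\le2$, $w_i\ge-2$ and $X_k\le\kappa$ in (4) and (10),
$$u_k'-u_k\ge\tfrac13(X_k-X_j)\mathbf 1\{j\in S_b\}-1,\qquad x-x'\ge-\tfrac13X_j\mathbf 1\{j\in S_a\}-2 .$$
Their sum is at least $\xi-3$, where
$$\xi=\tfrac13\big(X_k\mathbf 1\{j\in S_b\}-X_j\big).$$
The choice of agent $j$ is independent of $X_k$ and $X_1$. Therefore
$$\mathbb E\xi=\tfrac D3\,\mathbb P(j\in S_a)\ge0. \tag{15}$$
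If $w<\kappa$, then $X_j=\kappa$ forces $\tilde d_j=w_j-x-\kappa<0$. In that case $\mathbb P(j\in S_a)\ge1-\pi$.

It remains to bound the change in $U$. By (14), $w'\le\frac23w+L\le\max\{w,3L\}$, so $(w-3L)^+$ does not increase.

If $X_2=X_3=\kappa$, then (11) gives $w'\le\frac23(w-\kappa)^++3\eta$. This is at most $\frac23w$ when $w\ge\kappa$, and at most $\kappa/2$ when $w<\kappa$. For other signals, $w'\le w+L$, and $\log(1+2L/\kappa)\le2\log L$. So $\log^+(2w/\kappa)$ decreases by at least
$$\chi=\begin{cases}\log(3/2)\,\mathbf 1\{w\ge\kappa\}&\text{if }X_2=X_3=\kappa,\\-2\log L&\text{otherwise.}\end{cases}$$
Set $\zeta_k=\xi-3+30\chi$.

*Step 5: the mean.* In all cases $|\zeta_k|\le600L$. Given $X_1=-12L$, the mean of $\zeta_k$ is at least

- $10L$, if $w>6L$;
- $-3+30(1-2\pi)\log\frac32-120\pi\log L$, if $\kappa\le w\le6L$;
- $(1-\pi)D/3-3-120\pi\log L$, if $w<\kappa$.

As $L\to\infty$, the middle bound tends to $30\log\frac32-3>9$, and the other two tend to infinity. Step 2 contributes $-600L\epsilon\to0$. So $\mathbb E\zeta_k\ge8$ for large $L$, uniformly over regular states. ∎

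**Proof of Theorem 5.** *Step 1: remaining regular.* Suppose that the initial state is regular, with
$$x_0\ge1,\qquad \Psi_{k,0}\ge R+5L\quad(k=2,3). \tag{16}$$
Let $\nu$ be the first time at which the state is not regular. Apply Lemma 2 to the variables of Proposition 4, set equal to $8$ after round $\nu$. With probability at least $1-2e^{-8R/(600L)^2}$,
$$\Psi_{k,t}\ge5L+4t\quad\text{for all } t\le\nu \text{ and } k=2,3 .$$

On this event, suppose that $\nu<\infty$. For $t<\nu$ we have $u_{k,t}\ge\Psi_{k,t}$. So Proposition 3 gives
$$3^\nu x_\nu\ge1-\sum_{t\ge0}3^{t+1}e^{-5L-4t}>0 .$$
At time $\nu$ it follows that $u_k\ge5L+U(w)\ge2L+w$. Consequently $\ell_k(a)=u_k+x-w_k\ge2L$. Thus (R1) holds at time $\nu$, and (R2) holds by Proposition 3. This is a contradiction.

Hence $\nu=\infty$. The truth is never named, $x_t>0$ for all $t$, and $v_{k,t}(\theta^\star)\le e^{-u_{k,t}}\le e^{-4t}$.

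Now take $R$ large, and consider the prior with $x=2$, $y=0$ and $\ell_k(a)=\ell_k(b)=R'$. For large $R'$, a neighborhood of this prior is regular and satisfies (16). This proves the claim about an open set of priors.

*Step 2: reaching (16) from uniform priors.* We prescribe finitely many signals. Take $X_2=X_3=\kappa$ in every prescribed round, so that agents 2 and 3 keep identical beliefs.

In round 1 take $X_1=12L$. Agent 1 names $b$ and the others name $a$, without ties. By (4),
$$x=\tfrac23\big(\kappa-\log2+\sigma(12L)\big),\qquad y=12L,$$
$$\ell_k(a)=\kappa,\qquad u_k=\tfrac13\big(12L-\log2+\sigma(\kappa)\big).$$
Every mixed belief now has log-odds $4L\pm2$ for $b$.

In round 2 take $X_1=12L$ again. All agents name $b$. By (4), their mixed beliefs then have a common log-odds $\omega=8L\pm3$ for $b$.

From then on, take $X_1=12L$ if $\omega\le24L$, and $X_1=-12L$ otherwise. Then $o_1(b)=\omega+X_1$ and $o_k(b)\in[\omega-\kappa,\omega]$ are all positive. So all agents name $b$, and the new $\omega$ is the average of these three numbers. It stays in $[6L,36L]$.

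In these rounds $x=8L\pm1$ does not change, while $\ell_{k,t}(a)=t\kappa$. Moreover,
$$y=\omega+\sigma(x),\qquad u_k=\omega+\sigma(t\kappa),\qquad w=w_k=x+\omega+\sigma(-t\kappa).$$
Thus $|y-w|\le1$, $w$ is bounded, and $\Psi_{k,t}\to\infty$.

For any $R$, the state is therefore regular and satisfies (16) after finitely many rounds. The prescribed signals have positive probability, and the truth has not been named. Applying Step 1 from that time, with $R$ large, gives $\mathbb P(F)>0$. ∎

## Appendix B. Analysis of reciprocal sharing

**Proof of Proposition 6.** We omit $t$. Let $C$ be the cell of the partition $\{\{\tau_{ij}\},\Theta\setminus\{\tau_{ij}\}\}$ that contains $\theta$. By (2),
$$\log\tilde p_{ji}(\theta)-\log p_i(\theta)=\log p_j(C)-\log p_i(C).$$
By reciprocity, the right side changes sign when $i$ and $j$ are exchanged. Multiplying by $A_{ij}=A_{ji}$ and summing over ordered pairs gives (6).

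By the inequality of arithmetic and geometric means,
$$\prod_j\tilde p_{ji}^{A_{ij}}\le\Big(\sum_jA_{ij}\sqrt{\tilde p_{ji}}\Big)^2=\sum_jA_{ij}\tilde p_{ji}-\sum_{j<l}A_{ij}A_{il}\big(\sqrt{\tilde p_{ji}}-\sqrt{\tilde p_{li}}\big)^2 .$$
Sum over $\Theta$. Among the subtracted terms keep only the pairs $\{i,j\}$, each evaluated at $\tau_{ij}$. This gives
$$-\log Z_i\ge1-Z_i\ge\alpha^2\sum_{j:\{i,j\}\in\mathcal E}\Big(\sqrt{p_i(\tau_{ij})}-\sqrt{p_j(\tau_{ij})}\Big)^2 .$$
Summing over $i$ proves (7).

Finally, (3) implies $-\log Z_i=\sum_jA_{ij}\mathrm{KL}[v_i,\tilde p_{ji}]\ge\alpha\,\mathrm{KL}[v_i,p_i]$. Pinsker's inequality then gives (8). ∎

**Proof of Proposition 7.** By (1) and (6),
$$V_t=V_{t-1}-\Delta_t+\sum_i\log\frac{\sum_\theta v_{i,t-1}(\theta)q_i(z_{i,t}|\theta)}{q_i(z_{i,t}|\theta^\star)} .$$
Given $\mathcal Z_{t-1}$, the ratios are independent with mean one. Since $\Delta_t\ge0$, $e^{V_t}$ is a supermartingale.

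The logarithm of the $i$th ratio is bounded in absolute value by $\max_\theta|X_{i,t}(\theta)|$, and its conditional mean is $-I_{i,t-1}$. Take expectations, sum over $t$, and use $V_t\ge0$. ∎

For wrong $\theta$, put $S_t(\theta)=\sum_i\ell_{i,t}(\theta)$. By (6), $S_t(\theta)=S_{t-1}(\theta)+\sum_iX_{i,t}(\theta)$. The strong law of large numbers gives, almost surely,
$$\frac{S_t(\theta)}t\to-\sum_iD_i(\theta),\qquad \prod_ip_{i,t}(\theta)\le e^{S_t(\theta)}\to0. \tag{17}$$

**Proof of Theorem 8.** The first claim is Ville's inequality for $e^{V_t-V_0}$, since $v_{i,t}(\theta^\star)\ge e^{-V_t}$.

For the second, let $\tau_{i,t}$ be the leader of agent $i$. It is the topic of each link at $i$ with conditional probability at least $1/2$. By (7) and (9), almost surely, for all $i,j$,
$$\sum_t\Big(\sqrt{p_{i,t}(\tau_{i,t})}-\sqrt{p_{j,t}(\tau_{i,t})}\Big)^2<\infty .$$
Since $p_{i,t}(\tau_{i,t})\ge1/H$, eventually $\prod_jp_{j,t}(\tau_{i,t})\ge(2H)^{-n}$. By (17), eventually $\tau_{i,t}=\theta^\star$. ∎

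**Proof of Theorem 9.** *Step 1: learning.* Let
$$Q_t=\sum_{\{i,j\}\in\mathcal E}\ \sum_{\theta\ne\theta^\star}\big(p_{i,t}(\theta)-p_{j,t}(\theta)\big)^2 .$$
For $s,s'\ge0$ we have $(s+s')(\sqrt s-\sqrt{s'})^2\ge(s-s')^2/2$. So (5) and (7) give
$$\mathbb E\Delta_t\ge\tfrac14\alpha^2\,\mathbb EQ_t. \tag{18}$$
By (9), $Q_t\to0$ almost surely. Connectivity and (17) then imply $p_{i,t}(\theta)\to0$ for every $i$ and every wrong $\theta$. Hence $V_t\le-\sum_i\log p_{i,t}(\theta^\star)\to0$.

*Step 2: reduction to a gap.* Define
$$M_t=\max_{i,\ \theta\ne\theta^\star}\ell_{i,t}(\theta),\qquad \bar M_t=\max_{\theta\ne\theta^\star}\frac{S_t(\theta)}n,\qquad G_t=\log V_t-\bar M_t .$$
Let $Y_t=\sum_i\max_\theta|X_{i,t}(\theta)|$. These variables are i.i.d. and integrable.

We have $V_t=\sum_i\log\big(1+\sum_{\theta\ne\theta^\star}e^{\ell_{i,t}(\theta)}\big)$. Thus $V_t\le nHe^{M_t}$ and $e^{M_t}\le e^{V_t}-1\le V_te^{V_t}$, that is,
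$$M_t-V_t\le\log V_t\le M_t+\log(nH). \tag{19}$$
Since $\log(1+cs)\le c\log(1+s)$ for $c\ge1$ and $s\ge0$,
$$V_t\le-\sum_i\log p_{i,t}(\theta^\star)\le e^{Y_t}V_{t-1}. \tag{20}$$
Also $|\bar M_t-\bar M_{t-1}|\le Y_t$, so $G_t\le G_{t-1}+2Y_t$.

It suffices to prove that $\limsup G_t/t\le0$. Indeed, (19) then gives $0\le M_t-\bar M_t=o(t)$. For a hypothesis $\theta$ attaining $\bar M_t$, the $n$ numbers $\ell_{i,t}(\theta)$ have mean $\bar M_t$ and are at most $M_t$. Each is therefore at least $M_t-n(M_t-\bar M_t)$. By (17), $t^{-1}\max_{\theta\ne\theta^\star}\ell_{i,t}(\theta)\to-D^\star$ for every $i$. Together with $v_{i,t}(\theta^\star)\to1$, this proves the theorem.

*Step 3: a large gap forces a large expected decrease.* Put $T=nH$ and $K=2T\,\mathbb EY_1+1$. We claim that there are constants $G^*$ and $\beta^*$ with the following property. Whenever $V_t\le1$ and $G_t\ge G^*$, there are a $\mathcal Z_t$-measurable $\beta\in[0,\beta^*]$ and an event $E\in\mathcal Z_{t+T}$ such that
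$$\beta\,\mathbb P(E|\mathcal Z_t)\ge K,\qquad \log V_{t+T}\le\log V_t-\beta\ \text{ on } E. \tag{21}$$

Choose $y_0$ with $\mathbb P(Y_1\le y_0)\ge1/2$. Call a round *mild* if $Y\le y_0$ and all its topics are wrong.

Suppose that rounds $t+1,\dots,t+s$ are mild, with $s\le T$. By (20), $-\log p_i(\theta^\star)\le e^{Ty_0}$ in these rounds. For wrong $\theta$, it follows that
$$o_i(\theta)-\log\frac{p_i(\theta)}{p_i(\theta^\star)}\in[-e^{Ty_0},0].$$
Put $c=y_0+e^{Ty_0}$. By (4), each of these rounds replaces $\ell_i(\theta)$, up to an error $\pm c$, by
$$\ell_i(\theta)+\sum_{j:\ \tau_{ij}=\theta}A_{ij}\big(\ell_j(\theta)-\ell_i(\theta)\big).$$
This is a convex combination. It puts weight at least $\alpha$ on $i$ and on each participating neighbor.

For wrong $\theta$, define the depth $g_s(i,\theta)=M_t-\ell_{i,t+s}(\theta)+cs$. In a mild round, each depth becomes the corresponding convex combination of depths plus a term in $[0,2c]$. In particular, depths stay nonnegative.

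Define $0=\lambda_0<\lambda_1<\dots<\lambda_T$ recursively. Given $\lambda_m$, put
$$\rho_m=2^{-n^2-3}H^{-1}e^{-\lambda_m-2cT-2y_0},$$
and choose $\lambda_{m+1}$ so large that
$$\beta_m:=\alpha^T\lambda_{m+1}-cT-1-\log(nH)\ge K\rho_m^{-T}.$$
Set $G^*=\lambda_T+\log(nH)$ and $\beta^*=\max_m\beta_m$.

There are fewer than $T$ pairs $(i,\theta)$. So some interval $(\lambda_m,\lambda_{m+1})$ contains no initial depth, and we fix the least such $m$. At step $s$, call a pair *deep* if $g_s\ge\alpha^s\lambda_{m+1}$, and *shallow* if $g_s\le\lambda_m+2cs$. Initially every pair is deep or shallow. By (19), $M_t-\bar M_t\ge\lambda_T$, so every wrong $\theta$ has a deep pair.

In a mild round, deep pairs stay deep, and a pair averaged with a deep pair becomes deep. Every other pair is averaged only with shallow pairs, so it stays shallow. Thus every pair remains deep or shallow.

Suppose that some pair is not deep. By connectivity, there are a link $\{i,j\}$ and a wrong $\theta$ such that $(j,\theta)$ is deep and $(i,\theta)$ is not. Then $(i,\theta)$ is shallow. If $Y\le y_0$ in the next round, then
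$$\frac{p_i(\theta)}{1-p_i(\theta^\star)}\ge H^{-1}e^{-\lambda_m-2cT-2y_0}.$$
By (5), the link $\{i,j\}$ has topic $\theta$ with probability at least a quarter of this. Summing (5) over wrong hypotheses shows that every other link independently has a wrong topic with probability at least $1/2$.

So, with conditional probability at least $\rho_m$, the next round is mild and creates a new deep pair. If all pairs are already deep, the next round is mild with at least that probability.

Consequently, with probability at least $\rho_m^T$, all pairs are deep after $T$ rounds. On this event, $M_{t+T}\le M_t+cT-\alpha^T\lambda_{m+1}$. By (19), this gives (21) with $\beta=\beta_m$.

*Step 4: conclusion.* Consider the blocks starting at times $rT$. Let $\Gamma_r=\beta\mathbf 1_E$ if the conditions of Step 3 hold at time $rT$, and $\Gamma_r=0$ otherwise. Then
$$G_{(r+1)T}-G_{rT}\le J_r:=2\sum_{s=1}^TY_{rT+s}-\Gamma_r .$$
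The conditional mean $\mathbb E[J_r|\mathcal Z_{rT}]$ is always at most $K$. It is negative when $V_{rT}\le1$ and $G_{rT}\ge G^*$.

Let $N_r=\sum_{l<r}(J_l-\mathbb E[J_l|\mathcal Z_{lT}])$. The strong laws for i.i.d. integrable variables and for bounded martingale differences give $\max_{l\le r}|N_l|=o(r)$ almost surely.

By Step 1, there is a finite random $r_0$ such that $V_{rT}\le1$ for all $r\ge r_0$. For $r\ge r_0$, let $l\in[r_0,r]$ be the last index with $G_{lT}<G^*$, or $l=r_0$ if there is none. Summing from $l$ to $r$,
$$G_{rT}\le\max\{G^*,G_{r_0T}\}+K+N_r-N_l=o(r).$$
Since $Y_t/t\to0$ almost surely, $\limsup G_t/t\le0$. ∎

**Proof of Theorem 10.** We omit $t$ and put $\delta_j=\|v_j-p_j\|_{TV}$. For each wrong $\theta\notin\Theta_i$, choose an agent $j(\theta)$ with $\theta\in\Theta_{j(\theta)}$. There are at most $h$ such hypotheses. Applying the Cauchy–Schwarz inequality along a path and then over these hypotheses,
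$$\sum_\theta|p_i(\theta)-p_{j(\theta)}(\theta)|\le\sqrt{hnQ}.$$
Therefore $1-p_i(\theta^\star)\le\sum_jp_j(\Theta_j)+\sqrt{hnQ}$, and so
$$1-v_i(\theta^\star)\le\sum_jv_j(\Theta_j)+2\sum_j\delta_j+\sqrt{hnQ}.$$

Assumption 4 and Pinsker's inequality give $I_j\ge2\gamma^2v_j(\Theta_j)^2$. Squaring the last display and using (8),
$$\big(1-v_i(\theta^\star)\big)^2\le3n\Big(\frac{1}{2\gamma^2}\sum_jI_j+\frac{2\Delta}\alpha+hQ\Big).$$
Take expectations and sum over $t$. The claim follows from (18), (9), $\alpha\le1$ and $V_0=n\log H$. ∎
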